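\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\FAD}{\mathrm{FAD}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oo}{\mathbf{o}}

\title{Exact Optimal Transport Is Not the Ceiling:\\ Rank-1 Detection Thresholds for High-Dimensional Isotropic Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Transport Audio Distance (OTAD) rests on the premise that exact optimal transport (OT) is highly sensitive to rank-1 contamination, that Sinkhorn approximates this sensitivity, and that Fr\'echet Audio Distance (FAD) loses it. We determine how many of $n$ samples must collapse onto one random typical point before a transport score rises above its own sampling noise. We assume an isotropic Gaussian or uniform spherical reference of unit trace, dimension $d\ge n^{\gamma}$ for some $\gamma>0$, and regularisation with $\limsup\lambda\log n<1$. Exact OT needs $n^{1/2+o(1)}$ copies, with sharp order $\sqrt{n/\log n}$ in the Gaussian model. FAD detects any $m\gg\max\{1,\sqrt{n/d}\}$ copies, polynomially fewer. On the sphere we find the threshold exponent of the Sinkhorn divergence throughout this range of $\lambda$. It falls from $1/2$ to $0$ through two phase transitions, and at $\lambda=d^{-1/4}$ a single repeated sample is detected. The main step is a pair of bounds, matching in the exponent, on the fluctuations of the entropic transport cost.
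\end{abstract}

\section{Introduction}

A generator that suffers mode collapse returns the same plausible clip many times. An evaluation score is computed once, from finitely many clips, so it reveals the collapse only if it moves further than it would between two clean evaluations.

Jeong \cite{jeong} models collapse as rank-1 Dirac contamination of a Gaussian reference at rate $\varepsilon$. Theorem~1 of that paper bounds the population FAD above by $O(\varepsilon^2)$ and the empirical $W_2^2$ below by a multiple of $\varepsilon$. OTAD accordingly uses the Sinkhorn divergence and treats exact OT as the ceiling for coupling-based scores. This suggests improving OTAD by lowering the regularisation. We show that, for high-dimensional isotropic embeddings, this leads to the worst detection exponent in the range we study.

We make three contributions, under the assumptions of Section~\ref{sec:model}: \emph{(i)} the sharp order of the detection threshold of exact OT for an isotropic Gaussian reference, and of Sinkhorn whenever that threshold is polynomial in $n$ (Theorem~1); \emph{(ii)} a guarantee for FAD that beats exact OT by the factor $\min\{n,d\}^{1/2-o(1)}$ (Theorem~2); \emph{(iii)} the threshold exponent of Sinkhorn for a uniform spherical reference, including a regime that detects one repeated sample (Theorem~3).

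\section{Related work}

FAD \cite{fad} is the Gelbrich lower bound \cite{gelbrich} on $W_2^2$, and the debiased Sinkhorn divergence is analysed in \cite{feydy}. The closest result to ours is \cite[Theorem~1]{jeong}, which does not compare the contaminated score with a clean one. Limit laws for empirical OT \cite{dbl} and for the Sinkhorn divergence \cite{gln,gkrs} fix the dimension and the regularisation. Ramdas et al.\ \cite{ramdas} point to high-dimensional consistency of two-sample tests as an open direction. Recent work calibrates Wasserstein tests on Gaussian samples by a log-normal approximation \cite{ccbg} and examines the finite-sample sensitivity of kernel scores \cite{rm}. Stanczuk et al.\ \cite{stanczuk} observed that empirical Wasserstein distances can favour collapsed samples. We know of no earlier matching bounds for the detection of repeated samples by transport scores.

Our tools come from random assignment and disordered systems. For independent Gaussian weights, Mordant and Segers \cite{ms} give the leading order of the optimal assignment. Chatterjee \cite{chatterjee} bounds fluctuations of random assignment from below by perturbing the input; our integration by parts is an infinitesimal form of that idea. Landa \cite{landa} proves concentration of scaling factors for random matrices with bounded positive entries. Our entries are dependent and range over powers of $n$. The three phases resemble those of the random energy model \cite{bkl}, although our first transition is at $1/\sqrt3$ of the freezing inverse temperature rather than at $1/2$.

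\section{Rank-1 sensitivity as a detection problem}

\subsection{The model and the scores}\label{sec:model}

The reference $\mu$ is either $\mathcal N(0,I_d/d)$ (the \emph{Gaussian model}) or uniform on the unit sphere of $\mathbb R^d$ (the \emph{spherical model}). The second is the first after normalising each embedding. Draw $X_1,\dots,X_n,Y_1,\dots,Y_n,\oo$ independently from $\mu$. For $0\le m\le n$ set
\[P_n=\frac1n\sum_{i}\delta_{X_i},\qquad Q_n^{(m)}=\frac mn\,\delta_{\oo}+\frac1n\sum_{j>m}\delta_{Y_j}.\]
With $\mathrm{OT}_\lambda(P,Q)=\min_\pi\int|x-y|^2d\pi+\lambda\,\mathrm{KL}(\pi\|P\otimes Q)$, the minimum being over couplings, the Sinkhorn score is
\[S_\lambda^{(m)}=\mathrm{OT}_\lambda(P_n,Q_n^{(m)})-\tfrac12\mathrm{OT}_\lambda(P_n,P_n)-\tfrac12\mathrm{OT}_\lambda(Q_n^{(m)},Q_n^{(m)}).\]
Exact OT is the case $S_0=W_2^2$. The score $\FAD^{(m)}$ is the squared $W_2$ distance between the Gaussians with the means and covariances of $P_n$ and $Q_n^{(m)}$.

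Throughout, $n\to\infty$ and $\ell:=\log n$. The parameters $d,m,\lambda$ may depend on $n$, subject to
\[d\ge n^\gamma\ \text{ for a fixed }\gamma>0,\qquad \lambda\ge0,\qquad\limsup\lambda\ell<1.\tag{1}\]
A score $D$ \emph{detects} $m$ if there are thresholds $t_n$ with $\PP(D^{(0)}>t_n)\to0$ and $\PP(D^{(m)}>t_n)\to1$. It is \emph{blind} to $m$ if
\[\sup_t\bigl|\PP(D^{(m)}\le t)-\PP(D^{(0)}\le t)\bigr|\to0.\]
Blindness rules out one-sided and two-sided threshold tests, even when the clean law of the score is known exactly.

\subsection{Gaussian reference: the ordering is reversed}

\textbf{Theorem 1} (Transport threshold for a Gaussian reference; proof in Appendix~\ref{app:thm13}).

\noindent\emph{In the Gaussian model under \textup{(1)}, let}
\[m_*=\frac{\sqrt n}{\max\{\sqrt\ell,\ \lambda\ell\sqrt d\}}.\]
\emph{Then \textup{(i)} $S_\lambda$ is blind to $m=o(m_*)$, and \textup{(ii)} $S_\lambda$ detects $m$ if $m/m_*\to\infty$ and $m\ge n^\eta$ for a fixed $\eta>0$. In particular, the threshold of exact OT has order $\sqrt{n/\log n}$.}

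\medskip\noindent\textbf{Theorem 2} (FAD needs polynomially fewer copies than exact OT; proof in Appendix~\ref{app:thm2}).

\noindent\emph{In either model, with $d\ge n^\gamma$, FAD detects $m$ whenever $m/\max\{1,\sqrt{n/d}\}\to\infty$.}

\medskip
Under (1), $m_*\ge\sqrt{n/d}$ for large $n$. In the Gaussian model with $d=o(n)$, therefore, no regularisation in this range improves on the order achieved by FAD.

\subsection{Spherical reference: three phases}

Set $\beta:=2/(\lambda\sqrt d)\in(0,\infty]$, and for $b\in[0,\infty]$ define
\[\kappa(b)=\begin{cases}b^2/2,&b^2\le2/3,\\[2pt] 1-\frac14\bigl(\frac1b+\frac b2\bigr)^2,&2/3\le b^2\le2,\\[2pt] 1/2,&b^2\ge2.\end{cases}\]

\noindent\textbf{Theorem 3} (Threshold exponent of the Sinkhorn divergence; proof in Appendix~\ref{app:thm13}).

\noindent\emph{In the spherical model under \textup{(1)}, suppose $\beta/\sqrt\ell\to b\in[0,\infty]$, and fix $\eta>0$.}
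\begin{itemize}
\item[(i)] \emph{If $b>0$ and $m\le n^{\kappa(b)-\eta}$, then $S_\lambda$ is blind to $m$.}
\item[(ii)] \emph{If $m\ge n^{\kappa(b)+\eta}$, then $S_\lambda$ detects $m$.}
\item[(iii)] \emph{If $\beta\le n^{-\eta}$, then $S_\lambda$ detects every $m\ge2$.}
\end{itemize}

Exact OT has $b=\infty$ and exponent $1/2$. Part (iii) applies, for example, to $\lambda=d^{-1/4}$. No score can do better than (iii), because $m=1$ and $m=0$ give the same law.

\section{Method}

\subsection{Signal: the self-transport term counts repetitions}

Let $Y_j^{(m)}$ be $\oo$ for $j\le m$ and $Y_j$ otherwise, and let $G_{ij}^{(m)}=\sqrt d\,\langle X_i,Y_j^{(m)}\rangle$. Maximising over doubly stochastic matrices $\Pi$, define
\[H^{(m)}=\max_\Pi\sum_{i,j}\Pi_{ij}\bigl(G^{(m)}_{ij}-\beta^{-1}\log\Pi_{ij}\bigr),\qquad
U^{(m)}=\frac{\sqrt d}2\Bigl(\sum_i|X_i|^2+\sum_j|Y_j^{(m)}|^2\Bigr)-H^{(m)}.\]
We drop the superscript when $m=0$, and use $0\log0=0$ and $1/\infty=0$. ``With high probability'' (w.h.p.) means with probability tending to one.

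\medskip\noindent\textbf{Proposition 1} (Decomposition of the score; proof in Appendix~\ref{app:p1}).

\noindent\emph{In either model under \textup{(1)}, w.h.p.}
\[\frac{n\sqrt d}2\,S_\lambda^{(m)}=U^{(m)}+\frac{m\log m+o(1)}{2\beta},\qquad|U^{(m)}-U|\le Cm\sqrt\ell.\tag{2}\]

The term $m\log m$ comes from debiasing and is absent from exact OT. The next result shows that the cross term cannot cancel it for polynomially large $m$. Near exact OT, the cross term supplies a signal of its own.

\medskip\noindent\textbf{Proposition 2} (Response of the cross term; proof in Appendix~\ref{app:p2}).

\noindent\emph{In either model under \textup{(1)}, let $m\ge n^\eta$ for a fixed $\eta>0$. Then w.h.p.\ $H^{(m)}-H\le Cm(1+\beta^{-1})\log\ell$. If also $\beta/\sqrt\ell\to\infty$ and $m\ge n^{1/4}$, then w.h.p.\ $H^{(m)}-H\le-m\sqrt\ell/20$.}

\subsection{Noise: fluctuations of the entropic cost}

In the Gaussian model the sample norms already make $U$ fluctuate on the scale $\sqrt n$. On the sphere only $H$ fluctuates.

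\medskip\noindent\textbf{Proposition 3} (Fluctuation exponent; proof in Appendices~\ref{app:plan} and~\ref{app:p3}).

\noindent\emph{In the spherical model with $d\ge n^\gamma$ and $\beta/\sqrt\ell\to b\in[0,\infty]$, we have $\Var H\le n^{2\kappa(b)+o(1)}$. If $b>0$, then for every $\eta>0$,}
\[\sup_t\PP\bigl(|H-t|\le n^{\kappa(b)-\eta}\bigr)\to0.\]

Informally, the noise is measured by $\sum_{ij}\Pi_{ij}^2$ at the optimal plan. For $b^2<2/3$, many small entries dominate this sum. For $2/3<b^2<2$, rare entries of order one dominate it, although they carry a vanishing fraction of the mass. For $b^2>2$, a typical row is concentrated on few entries.

\section{Discussion}

Table~\ref{tab} collects the thresholds. They do not contradict the two inequalities of \cite[Theorem~1]{jeong}, since the clean value of $W_2^2$ is already $2-o(1)$ here.

\begin{table}[h]
\centering
\caption{Number of copies needed for detection under (1). The Gaussian Sinkhorn entry is a lower bound, which is sharp in order when it is at least a fixed power of $n$.}\label{tab}
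\begin{tabular}{@{}lcc@{}}
\toprule
Score & Gaussian model & Spherical model\\
\midrule
Exact OT & $\sqrt{n/\log n}$ & $n^{1/2+o(1)}$\\
Sinkhorn & $m_*$ & $n^{\kappa(b)+o(1)}$; exactly $2$ if $\beta\le n^{-\eta}$\\
FAD (upper bound) & $\max\{1,\sqrt{n/d}\}$ & $\max\{1,\sqrt{n/d}\}$\\
\bottomrule
\end{tabular}
\end{table}

We place the atom at a typical point, whereas \cite{jeong} places it $c_0$ standard deviations from the mean. In our Gaussian model that choice has $|\oo|^2=c_0^2/d\to0$ for fixed $c_0$. The estimates of Appendix~\ref{app:p1} then show that w.h.p.\ $H$ changes by $O(m\sqrt\ell)$ and the norm term of $U$ by $-(1+o(1))m\sqrt d/2$. So that contamination \emph{lowers} the empirical $W_2^2$, by $(1+o(1))m/n$, in line with the observation of \cite{stanczuk}.

Theorem~3 gives a different reason to use Sinkhorn in OTAD. Debiasing compares the generated samples with one another, while regularisation and unit normalisation together suppress the noise of the cross term.

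\section{Limitations and future work}

The results are asymptotic and concern two isotropic models. They apply after an adapter only if the adapted embeddings follow one of these models. We do not treat fixed $d$ or regularisation outside (1), and we prove no matching lower bound for FAD. Blindness concerns the reported scalar. Per-sample costs and permutation calibration use further information and are not covered. Natural next steps are anisotropic spectra and the subpolynomial factors in Theorem~3.

\section{Conclusion}

For the high-dimensional isotropic references studied here, exact OT misses up to $n^{1/2-o(1)}$ copies of a typical sample, and FAD detects polynomially fewer. On the sphere, a suitably regularised Sinkhorn divergence detects two copies, the smallest number possible. Moving it towards exact OT loses this sensitivity at the rate given by $\kappa$.

\appendix
\section{Proofs}

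\subsection{Standard facts}

We write w.o.p.\ for ``with probability $1-O(n^{-10})$''. Constants $C,c>0$ do not depend on $n$, and $n$ is large.

\emph{Near-orthogonality.} Gaussian, chi-square and spherical tail bounds and a union bound show that w.o.p.\ any two distinct points $z,z'$ among the $2n+1$ draws satisfy
\[\sqrt d\,|\langle z,z'\rangle|\le8\sqrt\ell,\qquad\sqrt d\,\bigl||z|^2-1\bigr|\le8\sqrt\ell.\tag{3}\]

\emph{Concentration} \cite{bgl}. Products of $\mu$ satisfy the Poincar\'e inequality $\Var f\le\E|\nabla f|^2/(d-1)$, with tangential gradients on the sphere. A $K$-Lipschitz function of one draw satisfies $\E e^{t(f-\E f)}\le e^{t^2K^2/(2(d-1))}$.

\emph{Spherical inner products.} In the spherical model the $G_{ij}$ are pairwise independent by rotation invariance. Their even moments are at most the Gaussian ones, so $M(t):=\E e^{tG_{11}}\le e^{t^2/2}$. Their density is proportional to $(1-g^2/d)^{(d-3)/2}$, and on $|g|\le\ell$ it is $1+o(1)$ times the standard normal density. Hence, uniformly for $|t|\le C\sqrt\ell$ and for fixed $a>0$,
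\[M(t)=(1+o(1))e^{t^2/2},\qquad\PP\bigl(G_{11}\ge a\sqrt\ell+O(1)\bigr)=n^{-a^2/2+o(1)}.\tag{4}\]

\emph{Matrix Bernstein inequality} \cite{tropp}. For independent centred symmetric $n\times n$ matrices $B_j$ with $\|B_j\|\le R$ and $\|\sum_j\E B_j^2\|\le v$,
\[\PP\Bigl(\Bigl\|\sum_jB_j\Bigr\|\ge t\Bigr)\le2n\exp\Bigl(-\frac{t^2}{2v+2Rt/3}\Bigr).\]

\emph{Two criteria.} A score $D$ detects $m$ if $D^{(0)}$ is within $O_P(\sigma_n)$ of a deterministic sequence and $(D^{(m)}-D^{(0)})/\sigma_n\to\infty$ in probability. It is blind to $m$ if w.h.p.\ both $D^{(0)}$ and $D^{(m)}$ are within $\sigma_n$ of a variable $Z$ with $\sup_t\PP(|Z-t|\le\sigma_n)\to0$.

\subsection{Proof of Proposition 1 (decomposition of the score)}\label{app:p1}

Between two lists of $n$ points with squared distances $c_{ij}$,
\[n\,\mathrm{OT}_\lambda=\lambda n\ell+\min_\Pi\sum_{ij}\Pi_{ij}(c_{ij}+\lambda\log\Pi_{ij}).\]
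This also holds with repeated points, since splitting mass evenly among copies is optimal by Jensen's inequality. For the cross term the minimum is $2U^{(m)}/\sqrt d$.

For $\lambda=0$ the self terms vanish. Let $\lambda>0$ and consider the self term of $Q_n^{(m)}$. The plan that is uniform on the repeated block and the identity elsewhere has value $-\lambda m\log m$. Dropping the column constraints gives the lower bound $-\lambda\sum_i\log\sum_je^{-c_{ij}/\lambda}$. On (3), distinct points have $c_{ij}\ge2-o(1)$, so this bound is at least
\[-\lambda\bigl(m\log m+n^2e^{-(2-o(1))/\lambda}\bigr)=-\lambda(m\log m+o(1))\]
by (1). The self term of $P_n$ is the case $m=0$. This proves the identity in (2), with a deterministic bound on the $o(1)$.

On (3), replacing one $Y_j$ by $\oo$ changes each entry of that column of $G$ by at most $16\sqrt\ell$. Columns of $\Pi$ sum to one, so $|H^{(m)}-H|\le16m\sqrt\ell$. The norm term changes by at most $8m\sqrt\ell$.\hfill$\square$

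\subsection{Proof of Proposition 2 (response of the cross term)}\label{app:p2}

We work on the part of (3) that involves only $X$ and $Y$, so $\oo$ remains independent. Put $G_i(y)=\sqrt d\langle X_i,y\rangle$ and
\[\psi_u(y)=\beta^{-1}\log\sum_ie^{\beta(G_i(y)-u_i)}.\]
Such soft maxima are read as maxima when $\beta=\infty$. Duality for the row constraints gives
\[H^{(m)}=\min_u\Bigl\{\sum_iu_i+\sum_j\psi_u(Y_j^{(m)})\Bigr\}.\]
Let $u$ be the least-norm minimiser for $m=0$, let $v_j=\psi_u(Y_j)$, and let $\bar v$ be the mean of the $v_j$. Optimality gives $u_i=\beta^{-1}\log\sum_je^{\beta(G_{ij}-v_j)}$. Thus $u$ and $v$ each have oscillation at most $16\sqrt\ell$.

The vector $u$ does not depend on the order of the $Y_j$. Given $X$ and the unordered $Y$ sample, $v_1,\dots,v_m$ is a sample without replacement, and its mean has variance at most $C\ell/m$. So w.h.p.\ $\sum_{j\le m}v_j\ge m(\bar v-1)$. For every $u'\ge u$ we have $\psi_{u'}\le\psi_u$, and therefore
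\[H^{(m)}-H\le\sum_i(u_i'-u_i)+m\bigl(\psi_{u'}(\oo)-\bar v+1\bigr).\tag{5}\]

\emph{A uniform bound over sets of rows.} For nonempty $S\subseteq\{1,\dots,n\}$ let $f_S(y)=\beta^{-1}\log\sum_{i\in S}e^{\beta G_i(y)}$ and $\bar f_S=\int f_S\,d\mu$. Given $X$, the function $f_S$ is $(1+o(1))\sqrt d$-Lipschitz, so $\int e^{t(f_S-\bar f_S)}d\mu\le e^{t^2}$. Hence
\[\PP\Bigl(\frac1n\sum_jf_S(Y_j)<\bar f_S-2\ \Big|\ X\Bigr)\le e^{-n}.\]
A union bound excludes this event w.h.p.\ for all $S$ at once. Consider the nonempty level sets $S_k=\{i:k\le u_i<k+1\}$, $k\in\mathbb Z$. There are at most $C\sqrt\ell$ of them. Since $v_j\ge f_{S_k}(Y_j)-k-1$,
\[\bar f_{S_k}-k\le\bar v+3\quad\text{for every }k.\tag{6}\]

\emph{First claim.} By independence of $\oo$, w.h.p.\ $f_{S_k}(\oo)\le\bar f_{S_k}+\log\ell$ for every $k$. Then
\[\psi_u(\oo)\le\max_k\bigl(f_{S_k}(\oo)-k\bigr)+\beta^{-1}\log(C\sqrt\ell)\le\bar v+C(1+\beta^{-1})\log\ell.\]
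Apply (5) with $u'=u$.

\emph{Second claim.} Let $r_k=\sqrt{2\log|S_k|}$ and $\xi\sim\mathcal N(0,I_d)$. In both models $\bar f_{S_k}\ge\E_\xi\max_{i\in S_k}\langle X_i,\xi\rangle$; on the sphere this uses $\E|\xi|\le\sqrt d$. Since $|X_i-X_{i'}|^2\ge2-o(1)$, the Sudakov--Fernique comparison \cite{vershynin} with independent normals gives $\bar f_{S_k}\ge r_k-o(\sqrt\ell)$.

Set $t=\bar v-\sqrt\ell/10$ and $u_i'=\max\{u_i,G_i(\oo)-t\}$. Then $\psi_{u'}(\oo)\le t+\ell/\beta$. By (6), $u_i+t\ge r_k-\sqrt\ell/9$ for $i\in S_k$. Take $s=1+r_k$, and use $x_+\le e^{sx}$ and $\E_\oo e^{sG_i(\oo)}\le2e^{s^2/2}$ to get
\[\E_\oo\sum_{i\in S_k}(u_i'-u_i)\le2\exp\Bigl(\frac{r_k^2}2+\frac{s^2}2-sr_k+\frac{s\sqrt\ell}9\Bigr)\le n^{\sqrt2/9+o(1)}.\]
Thus $\sum_i(u_i'-u_i)\le n^{1/4}\le m$ w.h.p. Since $\ell/\beta=o(\sqrt\ell)$, (5) gives the claim.\hfill$\square$

\subsection{The transport plan for $b<\sqrt2$}\label{app:plan}

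This subsection concerns the clean spherical model with $0\le b<\sqrt2$. Write $\kappa=\kappa(b)$ and define
\[W_{ij}=\frac{e^{\beta G_{ij}}}{nM(\beta)},\qquad\overline W_{ij}=\min\{W_{ij},1\},\qquad A_{ij}=W_{ij}\one\{W_{ij}\le\ell^{-4}\}.\]
A single subscript on a matrix denotes a column. We have $\E W_{ij}=1/n$. Let $\theta=\min\{2,\frac12+b^{-2}\}\in(1,2]$. By (4),
\[V:=n^2\,\E W_{11}^\theta=n^{2-\theta+\theta(\theta-1)b^2/2+o(1)}=n^{2\kappa+o(1)}.\]
Jensen's inequality and $\kappa<1/2$ give $1\le V\le n^{1-c}$. Since $1<\theta\le2$,
\[n^2\E\overline W_{11}^2\le V,\qquad n^2\E\bigl[W_{11}\one\{W_{11}>1\}\bigr]\le V,\qquad W_{ij}-A_{ij}\le\ell^4W_{ij}^\theta.\tag{7}\]

\noindent\textbf{Lemma 1.} \emph{W.o.p.\ all row and column sums of $A$ are $1+o(1)$, and $\|A-\one\one^\top/n\|=o(1)$.}

\smallskip\noindent\emph{Proof.} Within one row or column the entries are independent and at most $\ell^{-4}$. Their total mean is $1-o(1)$ by (7). By the scalar Bernstein inequality, the sum deviates from its mean by $1/\ell$ with probability at most $e^{-c\ell^2}$. This proves the first claim.

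Now condition on $X$ satisfying (3), so that the columns $A_j$ are independent and identically distributed. For $i\ne k$ we have $\beta^2|\langle X_i,X_k\rangle|=o(1)$. Hence (4) gives, for $p\in\{1,\theta\}$,
\[\E[W_{ij}W_{kj}^p\mid X]=\frac{M(\beta|X_i+pX_k|)}{(nM(\beta))^{1+p}}=\frac{1+o(1)}n\,\E W_{11}^p.\]
By (7), $\E[A_{ij}A_{kj}\mid X]=(1+o(1))/n^2$ uniformly over $i\ne k$. The diagonal entries of $\E[AA^\top\mid X]$ are at most $\ell^{-4}$. Bounding the operator norm by the largest absolute row sum gives $\|\E[AA^\top\mid X]-\one\one^\top/n\|=o(1)$.

Replace $A_j$ by $\tilde A_j=A_j\one\{\|A_j\|_1\le2\}$. W.o.p.\ no column changes. By Markov's inequality, w.o.p.\ $\PP(\|A_j\|_1>2\mid X)\le n^{-3}$, so the conditional mean of $AA^\top$ changes by at most $1/n$ in norm. Since $|\tilde A_j|^2\le2\ell^{-4}$, matrix Bernstein applies to the centred matrices $\tilde A_j\tilde A_j^\top$ with $R=2\ell^{-4}$, $v=4\ell^{-4}$ and $t=1/\ell$. Thus $\|AA^\top-\one\one^\top/n\|=o(1)$ w.o.p. Finally, expand $(A-\one\one^\top/n)(A-\one\one^\top/n)^\top$ and use the row sums.\hfill$\square$

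\medskip
The optimal plan has the form $\Pi_{ij}=W_{ij}e^{s_{ij}}$ with $s_{ij}=\alpha_i+\alpha_j'$, where $(\alpha,\alpha')$ minimises
\[\Phi(\alpha,\alpha')=\sum_{ij}W_{ij}e^{\alpha_i+\alpha'_j}-\sum_i\alpha_i-\sum_j\alpha'_j.\]
Normalise so that $\sum_i\alpha_i=\sum_j\alpha_j'$, and put $\mathcal A=|\alpha|^2+|\alpha'|^2$.

\medskip\noindent\textbf{Lemma 2.} \emph{W.h.p.\ $\mathcal A\le\ell^3V$. Moreover, $\E\sum_j\|\Pi_j-\overline W_j\|_1^2\le C\ell^6V$.}

\smallskip\noindent\emph{Proof.} Let $\rho_i$ and $\rho'_j$ be the row and column sums of $\overline W$. Put $\Xi=|\rho-\one|^2+|\rho'-\one|^2$ and $N_+=\#\{(i,j):W_{ij}>1\}$. By (7), $\E N_+\le V$. Splitting into variance and squared bias, $\E\,\Xi\le2(V+V^2/n)\le4V$.

Work on the event that (3) and Lemma~1 hold and that all $\rho_i,\rho_j'\le\ell^2$. By Bernstein's inequality it holds w.o.p. On it $|\log W_{ij}|\le C\ell$, so the marginal equations bound the oscillations of $\alpha$ and $\alpha'$ by $C\ell$. Some entry of $\Pi$ lies in $[1/n,1]$, and therefore $|s_{ij}|\le C\ell$ for all $i,j$.

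Compare the minimiser with the point $(\alpha^0,0)$, where $\alpha_i^0=-\log\max\{1,\max_jW_{ij}\}$. We have $\Phi(\alpha^0,0)\le\sum_{ij}\overline W_{ij}+C\ell N_+$. Using $W\ge\overline W$ at the minimiser and rearranging,
\[\sum_{ij}\overline W_{ij}(e^{s_{ij}}-1-s_{ij})\le C\ell N_++\langle\alpha,\one-\rho\rangle+\langle\alpha',\one-\rho'\rangle\le C\ell N_++\sqrt{\mathcal A\,\Xi}.\]
On the left, $e^s-1-s\ge s^2/(2+|s|)$ and $\overline W\ge A$. By Lemma~1 and the normalisation,
\[\sum_{ij}A_{ij}s_{ij}^2\ge(1-o(1))\mathcal A+\frac2n\Bigl(\sum_i\alpha_i\Bigr)^2\ge\frac{\mathcal A}2.\]
Consequently $\mathcal A\le C\ell^2(N_++\Xi)$, and Markov's inequality gives the first claim.

If column $j$ has no entry $W_{ij}>1$, then $|\Pi_{ij}-\overline W_{ij}|\le(\Pi_{ij}+\overline W_{ij})|s_{ij}|$. By Cauchy--Schwarz, such columns contribute at most
\[(1+\ell^2)\sum_{ij}(\Pi_{ij}+\overline W_{ij})s_{ij}^2\le C\ell^4\mathcal A\]
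to $\sum_j\|\Pi_j-\overline W_j\|_1^2$. The other columns contribute at most $(1+\ell^2)^2N_+$. Off our event the sum is at most $n(n+1)^2$. Taking expectations proves the second claim.\hfill$\square$

\subsection{Proof of Proposition 3 (fluctuation exponent)}\label{app:p3}

Write $\kappa=\kappa(b)$. For $b\ge\sqrt2$, set $\overline W=0$. Then for every $b\in[0,\infty]$,
\[\E\sum_j\bigl(|\overline W_j|^2+\|\Pi_j-\overline W_j\|_1^2\bigr)\le n^{2\kappa+o(1)}.\tag{8}\]
For $b<\sqrt2$ this follows from (7) and Lemma~2. Otherwise the left side equals $n$.

\emph{Step 1: the variance.} Let $Z_{ij}=X_i-\langle X_i,Y_j\rangle Y_j$. The function $H$ is Lipschitz, and almost everywhere
\[\nabla_{Y_j}H=\sqrt d\sum_i\Pi_{ij}Z_{ij}.\]
Let $\mathcal F_j$ be generated by $Y_j$ and the column $G_j$. Given $\mathcal F_j$, the vectors $Z_{1j},\dots,Z_{nj}$ are independent and uniform on centred spheres of radius at most one in $Y_j^\perp$. As $\overline W_j$ is $\mathcal F_j$-measurable,
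\[\E\Bigl|\sum_i\Pi_{ij}Z_{ij}\Bigr|^2\le2\E|\overline W_j|^2+2\E\|\Pi_j-\overline W_j\|_1^2.\]
The Poincar\'e inequality, symmetry between $X$ and $Y$, and (8) give $\Var H\le n^{2\kappa+o(1)}$.

\emph{Step 2: mass on large inner products.} Let $b>0$ and $\zeta>0$. We show that there is a fixed $a>0$ such that, with $g=a\sqrt\ell$ and $N=n^{2-a^2/2}$, w.h.p.
\[\sum_{ij}\Pi_{ij}\one\{G_{ij}\ge g\}\ge n^{\kappa-\zeta}\sqrt N.\tag{9}\]

Suppose first that $b<\sqrt2$, and put $\omega=n^{ab-b^2/2-1}$. At $a=\theta b$, substitution gives $\omega\le1$ and $N\omega^2=n^{2\kappa}$. Take $a$ slightly smaller, so that $N\ge n^{2\kappa+c}$ and $N\omega^2\ge n^{2\kappa-\zeta}$.

By (4), pairwise independence and Chebyshev's inequality, w.h.p.\ there are $Nn^{o(1)}$ entries with $G_{ij}\ge g$. By Chernoff's bound, w.h.p.\ every row and column contains at most $n^{o(1)}(1+N/n)$ of them. By Lemma~2, w.h.p.\ at most $\ell^3V$ rows and columns have $|\alpha_i|>1$ or $|\alpha'_j|>1$. Both $V/N$ and $V/n$ are polynomially small, so deleting those rows and columns removes a vanishing fraction of these entries. Each remaining one has $\Pi_{ij}\ge e^{-2}W_{ij}\ge\omega n^{-o(1)}$. Their total mass is at least $N\omega n^{-o(1)}$, which proves (9).

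Suppose next that $b\ge\sqrt2$. For small $\tau>0$, let $\Pi'$ be the optimal plan at $\beta'=(\sqrt2-\tau)\sqrt\ell<\beta$, with associated matrices $W'$ and $\overline W'$. Lemma~2 and Cauchy--Schwarz give $\E\sum_{ij}|\Pi'_{ij}-\overline W'_{ij}|=o(n)$. Exponential Markov and (4) give
\[\E\sum_{ij}W'_{ij}\one\{G_{ij}<(\sqrt2-2\tau)\sqrt\ell\}\le n^{1-\tau^2/2+o(1)}.\]
With (3), this shows $\langle\Pi',G\rangle\ge(\sqrt2-2\tau-o(1))n\sqrt\ell$ w.h.p.

Adding the optimality inequalities for $\Pi$ and $\Pi'$ shows that $\Pi'$ has the larger entropy, and hence $\langle\Pi,G\rangle\ge\langle\Pi',G\rangle$. Take $a=\sqrt2-3\tau$. Since $G_{ij}\le8\sqrt\ell$, the plan $\Pi$ puts mass at least $\tau n/9$ on $\{G_{ij}\ge g\}$. As $N=n^{1+O(\tau)}$, (9) follows for small $\tau$.

\emph{Step 3: a vector field along which $H$ increases.} Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $g-1$, equals one above $g$, and has $|\chi'|\le2$. For fixed $X$, define a tangent field $F$ on the product of the $Y$-spheres by
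\[F_j=d^{-1/2}\sum_k\chi(G_{kj})Z_{kj}.\]
The spherical Laplacian of $y\mapsto\langle x,y\rangle$ is $-(d-1)\langle x,y\rangle$, so
\[\operatorname{div}F=\sum_{k,j}\Bigl[\chi'(G_{kj})\Bigl(1-\frac{G_{kj}^2}d\Bigr)-\frac{d-1}d\,G_{kj}\chi(G_{kj})\Bigr].\]
Each summand is a divergence and has mean zero. The summands are pairwise independent and vanish unless $G_{kj}\ge g-1$. Therefore
\[\E|\operatorname{div}F|\le n^{o(1)}\sqrt N.\tag{10}\]
The derivative of $H$ along $F$ is $\Gamma_0+\Gamma_1$, where
\[\Gamma_0=\sum_{ij}\Pi_{ij}\chi(G_{ij})|Z_{ij}|^2,\qquad\Gamma_1=\sum_{ij}\Pi_{ij}R_{ij},\qquad R_{ij}=\sum_{k\ne i}\chi(G_{kj})\langle Z_{ij},Z_{kj}\rangle.\]
Always $\Gamma_0\ge0$. By (3) and (9), $\Gamma_0\ge\frac12n^{\kappa-\zeta}\sqrt N$ w.h.p.

Let $N_j=\sum_k\chi(G_{kj})^2$, so that $\sum_j\E N_j\le Nn^{o(1)}$. Given $\mathcal F_j$ and $Z_{ij}$, the variable $R_{ij}$ is a sum of independent centred sub-Gaussian terms with total variance proxy at most $N_j/(d-1)$. Given $\mathcal F_j$, the products $\langle Z_{ij},Z_{kj}\rangle$ for distinct pairs $\{i,k\}$ are uncorrelated. These two facts give
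\[\E\bigl[\max_iR_{ij}^2\mid\mathcal F_j\bigr]\le\frac{C\ell N_j}d,\qquad\E\Bigl[\Bigl(\sum_i\overline W_{ij}R_{ij}\Bigr)^2\Bigm|\mathcal F_j\Bigr]\le\frac{C|\overline W_j|^2N_j}d.\]
By Cauchy--Schwarz and (8),
\[\E|\Gamma_1|\le\E\sum_j\Bigl(\Bigl|\sum_i\overline W_{ij}R_{ij}\Bigr|+\|\Pi_j-\overline W_j\|_1\max_i|R_{ij}|\Bigr)\le n^{\kappa+o(1)}\sqrt{N/d}.\tag{11}\]

\emph{Step 4: integration by parts.} For an interval $I$, let $\varphi(h)$ be the length of $I\cap(-\infty,h]$. Apply the divergence theorem to the Lipschitz field $\varphi(H)F$:
\[\E\bigl[\one\{H\in I\}(\Gamma_0+\Gamma_1)\bigr]=-\E[\varphi(H)\operatorname{div}F]\le|I|\,\E|\operatorname{div}F|.\]
With (10), (11) and the bounds on $\Gamma_0$, this gives, uniformly in $I$,
\[\PP(H\in I)\le o(1)+|I|\,n^{-\kappa+\zeta+o(1)}+n^{\zeta+o(1)}d^{-1/2}.\]
Take $|I|=2n^{\kappa-\eta}$ and $\zeta<\min\{\eta,\gamma/2\}$.\hfill$\square$

\subsection{Proofs of Theorems 1 and 3 (transport thresholds)}\label{app:thm13}

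Write $T^{(m)}=\frac12n\sqrt d\,S_\lambda^{(m)}$. We apply the two criteria to $T$.

\emph{Proof of Theorem 3.} (i) Here $\beta\to\infty$. By (2), w.h.p.\ both $T^{(0)}$ and $T^{(m)}$ are within $C(m+1)\ell$ of $U=n\sqrt d-H$. This distance is at most $n^{\kappa-c}$, so Proposition~3 gives blindness.

(ii) By (2) and Proposition~3, $T^{(0)}=\E U+O_P(n^{\kappa+\eta/2})+o(1/\beta)$. If $b<\infty$, then $(1+\beta^{-1})\log\ell=o(\ell/\beta)$. Propositions~1 and~2 give $T^{(m)}-T^{(0)}\ge\eta m\ell/(4\beta)$ w.h.p. If $b=\infty$, then $m\ge\sqrt n$, and they give $T^{(m)}-T^{(0)}\ge m\sqrt\ell/21$ w.h.p. In both cases the shift is of larger order than $n^{\kappa+\eta/2}+1/\beta$.

(iii) Here $\kappa=0$, so $T^{(0)}=\E U+o_P(1/\beta)$. By (2), w.h.p.
\[T^{(m)}-T^{(0)}\ge\frac{m\log2-o(1)}{2\beta}-Cm\sqrt\ell\ge\frac m{4\beta}.\tag*{$\square$}\]

\emph{Proof of Theorem 1.} Note that $m_*=\sqrt n/\max\{\sqrt\ell,2\ell/\beta\}$.

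(i) We may assume $m\ge1$. The derivative of $U$ under dilation of $Y$ is
\[\Gamma:=\sum_j\langle Y_j,\nabla_{Y_j}U\rangle=\sqrt d\sum_j|Y_j|^2-\langle\Pi,G\rangle.\]
On (3), $\Gamma\ge n\sqrt d/2$. Everywhere $\Gamma\ge-n\max_{ij}|G_{ij}|$, so its negative part has expectation $o(1)$ by Cauchy--Schwarz. With $\varphi$ as in Step~4, Gaussian integration by parts gives
\[\E[\one\{U\in I\}\Gamma]=\E\Bigl[\varphi(U)\Bigl(d\sum_j|Y_j|^2-nd\Bigr)\Bigr]\le|I|\sqrt{2nd}.\]
Thus $\PP(U\in I)\le C|I|/\sqrt n+o(1)$. By (2), w.h.p.\ both scores are within $Cm(\sqrt\ell+\ell/\beta)=o(\sqrt n)$ of $U$. This gives blindness.

(ii) The norm term of $U$ has variance $n$. By Jensen's inequality, $|\nabla H|^2\le d(\sum_i|X_i|^2+\sum_j|Y_j|^2)$, so $\Var H\le Cn$. It therefore suffices to show that $(T^{(m)}-T^{(0)})/(\sqrt n+1/\beta)\to\infty$ in probability. For this we may pass to a subsequence with $\beta/\sqrt\ell\to b\in[0,\infty]$.

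Contamination changes the norm term by $O_P(m)$. As above, Propositions~1 and~2 then give w.h.p.\ a shift of at least $\eta m\ell/(4\beta)$ if $b<\infty$. If $b=\infty$, then $m\ge n^{1/4}$ and the shift is w.h.p.\ at least $m\sqrt\ell/21$. Since $m/m_*\to\infty$, either bound suffices.\hfill$\square$

\subsection{Proof of Theorem 2 (detection by FAD)}\label{app:thm2}

\emph{Noise.} Let $\bar x$ and $\hat\Sigma$ be the mean and covariance of $P_n$. The squared Fr\'echet distance from $P_n$ to $\mathcal N(0,I/d)$ is
\[|\bar x|^2+\|\hat\Sigma^{1/2}-I/\sqrt d\|_F^2\le|\bar x|^2+d\|\hat\Sigma-I/d\|_F^2,\]
which has expectation $O(d/n)$. The triangle inequality and the trivial bound by second moments give $\E\,\FAD^{(0)}\le C\min\{1,d/n\}$.

By Gelbrich's inequality $\FAD\le W_2^2$ \cite{gelbrich} and the triangle inequality, $(n\FAD^{(0)})^{1/2}$ is $\sqrt2$-Lipschitz in $(X,Y)$. The Poincar\'e inequality now gives $\Var(n\FAD^{(0)})\le C\min\{1,n/d\}$. It remains to show that
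\[\Delta:=n(\FAD^{(m)}-\FAD^{(0)})\quad\text{satisfies}\quad\Delta/\min\{1,\sqrt{n/d}\}\to\infty\text{ in probability}.\]
We may couple the two scores by taking $\oo=Y_1$, which preserves both laws. The contaminated sample then has weights $t=(m,0,\dots,0,1,\dots,1)$ on $Y_1,\dots,Y_n$.

\emph{A deterministic bound.} Let $\hat X,\hat Y$ have rows $X_i-\bar x$ and $\hat Y_j=Y_j-\bar y$, where $\bar y$ is the clean mean. Write the polar decomposition $\hat X\hat Y^\top=\Omega K$, with $\Omega$ orthogonal and $K\succeq0$. Let $B_t$ be $n$ times the covariance of the weighted sample. Then
\[n\FAD^{(m)}=\sum_i|X_i|^2+\sum_jt_j\bigl(|Y_j|^2-2\langle\bar x,Y_j\rangle\bigr)-2\Tr(\hat XB_t\hat X^\top)^{1/2}.\]
For the clean weights the last trace is $\Tr K$. In general $B_t\preceq\sum_jt_j\hat Y_j\hat Y_j^\top$, so that trace is at most $\Tr(\sum_jt_jK_jK_j^\top)^{1/2}$.

For $s>0$ let $\Lambda=K+sK_1K_1^\top$. On the range of $K$, use the inequality $2\Tr B^{1/2}\le\Tr\Lambda+\Tr(\Lambda^{-1}B)$ for $B\succeq0$, together with the Sherman--Morrison formula
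\[K_j^\top\Lambda^{-1}K_j=K_{jj}-\frac{sK_{1j}^2}{1+sK_{11}}.\]
Put $h_j=K_{jj}$, $q=|K_1|^2=|\hat X\hat Y_1|^2$, $r=\sum_{j=2}^mK_{1j}^2\le q$ and $e_j=h_j-|Y_j|^2+2\langle\bar x,Y_j\rangle$. We obtain
\[\Delta\ge\sum_{j=2}^m(e_j-e_1)+\frac{s(m-1)h_1^2-sr-s^2h_1q}{1+sh_1}.\tag{12}\]
Here $\E q\le n/d$, and exchangeability gives $\E r\le m/d$. By passing to subsequences, it suffices to treat two cases.

\emph{Case $d/n\to0$.} Let $\tilde X_j$ be row $j$ of $\Omega^\top\hat X$. Then $h_j=\langle\tilde X_j,\hat Y_j\rangle$ and $\sum_j|\tilde X_j-\hat Y_j|^2\le n\FAD^{(0)}$. Cauchy--Schwarz and exchangeability give $\E|h_j-|\hat Y_j|^2|\le C\sqrt{d/n}$. Since $\E|\bar x|^2=\E|\bar y|^2=1/n$, we get $\E|e_j|\le C\sqrt{d/n}$, and $h_1\to1$ in probability.

Choose $s=w\sqrt{d/n}$, where $w\to\infty$ so slowly that $s\to0$ and $w=o(m\sqrt{d/n})$. In (12), the first sum, $sr$ and $s^2q$ are all $o_P(sm)$. Therefore $\Delta\ge(1-o_P(1))sm$, and $sm\to\infty$.

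\emph{Case $d\ge cn$.} Put $\sigma=\sqrt{n/d}$. The terms of $e_j-e_1$ other than $h_j-h_1$ sum to $O_P(m/\sqrt d)=o_P(m\sigma)$. So (12) implies
\[\Delta\ge\sum_{j=2}^mh_j-\frac ms-2sq-o_P(m\sigma).\]
Take $s=\sqrt{m/q}$, so that $m/s+2sq=O_P(\sqrt m\,\sigma)$. The $h_j$ are exchangeable and $\E h_1^2\le\E q\le\sigma^2$. Hence $\sum_{j=2}^mh_j=(m-1)\Tr K/n+O_P(\sqrt m\,\sigma)$.

It remains to bound $\Tr K$ from below. Chebyshev's inequality gives $\sum_{ij}\langle X_i,Y_j\rangle^2=(1+o_P(1))n\sigma^2$. Centring lowers this sum by at most $2\sigma^2$ in expectation, so $\Tr K^2=(1+o_P(1))n\sigma^2$. Centring does not increase singular values, and expanding the fourth moment gives $\E\Tr K^4\le n^4/d^3+Cn^3/d^2\le Cn\sigma^4$. By H\"older's inequality,
\[\Tr K\ge\frac{(\Tr K^2)^{3/2}}{(\Tr K^4)^{1/2}},\]
so $n\sigma/\Tr K=O_P(1)$. Since $m\to\infty$, we conclude that $\Delta/\sigma\to\infty$ in probability.\hfill$\square$

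\end{document}
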